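# Sharp Thresholds for the Implicit FBF Dynamical System and Its Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gibali and Shehu derived their reflected forward–backward–forward (FBF) method from the implicit system $\dot x+\alpha x=\alpha T(x+\dot x)$. Here $T$ is Tseng's operator, with step size $\lambda$, for a solvable monotone inclusion whose forward operator is $L$-Lipschitz. We ask whether this system has trajectories and whether its discretization follows them. For constant $\alpha\in(0,1)$ and $\mu=\lambda L\in(0,1)$, we prove that trajectories exist and are unique for all such inclusions in Hilbert spaces if and only if $\alpha\mu\sqrt{1+\mu^2}<1$. At equality, existence persists in finite dimensions but uniqueness can fail. Beyond it, an inclusion in $\mathbb R^3$ can have a starting point with no trajectory at all. Within the well-posed range, the discretization converges to the trajectory on bounded time intervals for all inclusions if and only if $\alpha(1+\alpha)\mu^2\le 1-\alpha$. This second threshold comes from the optimal Lipschitz constant of Tseng's operator, which we also determine.

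**Keywords:** forward–backward–forward splitting; implicit dynamical system; well-posedness; Lipschitz constant; Hilbert spaces

## 1. Introduction

This paper is about the continuous-time model behind the reflected FBF method. Let $H$ be a real Hilbert space, let $B:H\to2^H$ be maximal monotone, and let $A:H\to H$ be monotone and $L$-Lipschitz. The problem is to find $x\in H$ with

$$0\in(A+B)x. \tag{1}$$

For $0<\lambda<1/L$, put

$$Yw=(I+\lambda B)^{-1}(w-\lambda Aw),\qquad Tw=Yw+\lambda(Aw-AYw). \tag{2}$$

Tseng's method [1] is the iteration $x_{n+1}=Tx_n$. Banert and Boţ [2] studied its continuous counterpart

$$\dot x(t)+x(t)=Tx(t). \tag{3}$$

Pseudo-monotone and second-order versions appear in [3,4]. These systems are solved for the highest derivative, so the Lipschitz continuity of $T$ makes them well posed.

Gibali and Shehu [5] introduced the reflected method

$$x_{n+1}=(1-\alpha)x_n+\alpha T(2x_n-x_{n-1}) \tag{4}$$

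and proved its weak convergence for $0<\alpha<1/2$, also with variable parameters. The same iteration for a nonexpansive map is studied in [6]. In [5], the method is obtained from the system

$$\dot x(t)+\alpha(t)x(t)=\alpha(t)\,T\big(x(t)+\dot x(t)\big),\qquad x(0)=x^0. \tag{5}$$

For constant $\alpha$, a forward difference on the left and a backward difference on the right give

$$\frac{x_{n+1}-x_n}{h}+\alpha x_n=\alpha T\Big(x_n+\frac{x_n-x_{n-1}}{h}\Big), \tag{6}$$

and $h=1$ gives (4). It is noted in [5] that (5) is implicit, but the system is not analyzed there. Does (5) define an evolution at all, and does (6) approximate it as $h\to0$? To our knowledge, neither question has been considered.

The answers depend on two functions of $\mu=\lambda L$:

$$\omega=\mu\sqrt{1+\mu^2},\qquad \ell=\frac{1+\mu^2+\sqrt{(1+\mu^2)^2+4\mu^2}}{2}. \tag{7}$$

They satisfy $\omega<1+\mu^2<\ell$. For solvable problems (1) and constants $\alpha,\mu\in(0,1)$, our contributions are as follows.

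1. If $\alpha\omega<1$, then (5) has a unique global trajectory, and it converges weakly to a solution of (1). If $\alpha\omega=1$, trajectories still exist in finite dimensions (Theorem 1).
2. Both ranges are sharp in $\mathbb R^3$. Uniqueness can fail when $\alpha\omega\ge1$, and local existence can fail when $\alpha\omega>1$ (Theorem 2).
3. The smallest Lipschitz constant of $T$ valid for all problems is $\ell$ (Theorem 3).
4. If $\alpha\ell\le1$, then (6) converges to the trajectory on bounded time intervals. If $\alpha\omega<1<\alpha\ell$, it can converge to a different curve, even when started with the exact initial velocity (Theorem 4).

### The Implicit System and the Resolvent of Tseng's Residual

Put $w=x+\dot x$. For $0\le\alpha<1$, system (5) becomes

$$\dot x\in R_\alpha x-x,\qquad R_\alpha x:=\{w\in H:\ w-\alpha Tw=(1-\alpha)x\}. \tag{8}$$

With $F=I-T$ and $\gamma=\alpha/(1-\alpha)$, we have $R_\alpha=(I+\gamma F)^{-1}$. If $T$ were nonexpansive, this resolvent would be single-valued by the contraction principle. However, Gorbunov, Loizou and Gidel [7] showed that $T$ need not be nonexpansive even when $B=0$. Our approach is to change the unknown from $w$ to $Yw$. When $\alpha\omega<1$, this turns the equation in (8), which need not be monotone, into a strongly monotone inclusion.

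Section 2 lists the standard tools we use. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

**Definition 1.** A *trajectory* of (5) on $[0,t_0]$ or $[0,\infty)$ is a locally absolutely continuous function with $x(0)=x^0$ that satisfies the equation almost everywhere. A trajectory on $[0,\infty)$ is called *global*.

**Lemma 1** (See [8]). *Let $B$ be maximal monotone and let $M:H\to H$ be monotone and continuous. Then $B+M$ is maximal monotone. In particular, its zero set is convex and its graph is sequentially closed in the weak × strong topology. If $M$ is strongly monotone, then $B+M$ has exactly one zero.*

**Lemma 2** (See [9]; for (i), see also [2]).

*(i) Let $V:[0,\infty)\times H\to H$ be measurable in $t$ and Lipschitz in $x$ uniformly in $t$, with $V(\cdot,0)$ bounded. Then $\dot x=V(t,x)$ has a unique solution from each initial point, and this solution is global.*

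*(ii) Let $V:\mathbb R^n\to2^{\mathbb R^n}$ have a closed graph and nonempty convex values, with $\|v\|\le C(1+\|x\|)$ for $v\in V(x)$. Then $\dot x\in V(x)$ has a global solution from each initial point.*

**Lemma 3** (Opial; see [2]). *Let $\emptyset\ne\Omega\subset H$ and $x:[0,\infty)\to H$. Suppose that $\|x(t)-p\|$ converges for each $p\in\Omega$ and that all weak sequential cluster points of $x(t)$ as $t\to\infty$ lie in $\Omega$. Then $x(t)$ converges weakly to a point of $\Omega$.*

## 3. Our Results

**Assumption 1.**

(a) $B$ is maximal monotone, and $A$ is monotone and $L$-Lipschitz.

(b) $\Omega:=(A+B)^{-1}(0)$ is nonempty.

(c) $\mu=\lambda L\in(0,1)$.

This assumption holds throughout, including in all counterexamples. Replacing $(A,B)$ by $(\lambda A,\lambda B)$, we take $\lambda=1$ and $L=\mu$.

For $w,w'\in H$, we write

$$d=w-w',\quad e=Yw-Yw',\quad a=Aw-Aw',\quad g=AYw-AYw',\quad b=d-a-e. \tag{9}$$

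Then $Tw-Tw'=e+a-g$ and $Fw-Fw'=b+g$. Since $w-Aw-Yw\in BYw$, we have

$$\|a\|\le\mu\|d\|,\quad \|g\|\le\mu\|e\|,\quad \langle a,d\rangle\ge0,\quad \langle g,e\rangle\ge0,\quad \langle b,e\rangle\ge0. \tag{10}$$

Part (i) of the next lemma is due to Tseng [1]. Part (ii) appears in [7] for $B=0$.

**Lemma 4.**

*(i) For $w\in H$ and $p\in\Omega$, we have $Fw\in(A+B)Yw$, $\|Fw\|\ge(1-\mu)\|w-Yw\|$ and $\|Tw-p\|\le\|w-p\|$.*

*(ii) If $A$ is affine, then $T$ is nonexpansive.*

*(iii) $F$ is $(1+\mu^2)$-Lipschitz.*

**Proof.** The first two claims of (i) follow directly from (2). Next,

$$\|Tw-Tw'\|^2=\|d\|^2-\|d-e\|^2+\|a-g\|^2-2\langle b+g,e\rangle .$$

The inequality $\|a-g\|\le\mu\|d-e\|$ holds if $A$ is affine. It also holds if $w'=p$, since $Yp=Tp=p$. This proves (i) and (ii). Finally, (10) gives $\|b\|^2+\|e\|^2\le\|d-a\|^2\le(1+\mu^2)\|d\|^2$. Hence $\|b+g\|\le\|b\|+\mu\|e\|\le(1+\mu^2)\|d\|$. ∎

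The following inequality is the source of the constant $\omega$.

**Lemma 5.** *Let $0<\alpha<1$, $\Lambda=1-\alpha^2\mu^2$ and $\theta=(1-\alpha)/\Lambda\in(0,1)$. Let $d,e,a,g$ be any vectors with $\|a\|\le\mu\|d\|$, $\|g\|\le\mu\|e\|$ and $\langle g,e\rangle\ge0$. Put $r=d-\alpha(e+a-g)$. Then*

$$\langle\alpha g+(1-\alpha)d,e\rangle\ge\alpha(1-\theta)\langle g,e\rangle+\alpha\theta(1-\alpha\omega)\|e\|^2-2\|r\|\|e\|. \tag{11}$$

*If $r=0$, $\alpha\omega=1$ and the left side vanishes, then $\|d\|=\alpha\mu\|e\|/\Lambda$.*

**Proof.** Let $f=d-\alpha a=r+\alpha(e-g)$. Then

$$\|f\|\le\|r\|+\alpha\sqrt{1+\mu^2}\,\|e\| \tag{12}$$

and

$$\|\Lambda d-f\|^2-\alpha^2\mu^2\|f\|^2=\Lambda\big(\|d-f\|^2-\alpha^2\mu^2\|d\|^2\big)\le0 .$$

Therefore

$$\begin{aligned}\Lambda\langle d,e\rangle&\ge\langle f,e\rangle-\alpha\mu\|f\|\|e\|\\&\ge\alpha(1-\alpha\omega)\|e\|^2-\alpha\langle g,e\rangle-2\|r\|\|e\|.\end{aligned} \tag{13}$$

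Multiplying by $\theta$ and adding $\alpha\langle g,e\rangle$ gives (11).

Consider the last claim. If $e=0$, then $f=0$ and so $d=0$. Otherwise $\langle g,e\rangle=0$, and equality holds in (12) and (13). Equality in (12) gives $\|g\|=\mu\|e\|$. Equality in (13) gives $\Lambda d-f=-\alpha\mu\|f\|e/\|e\|=-\alpha e$. Thus $\Lambda d=-\alpha g$. ∎

**Lemma 6.** *Let $0<\alpha<1$, $x\in H$ and $p\in\Omega$.*

*(i) Each $w\in R_\alpha x$ satisfies $\|w-p\|\le\|x-p\|$. If $\dim H<\infty$, then $R_\alpha x\ne\emptyset$.*

*(ii) If $\alpha\omega<1$, then $I-\alpha T$ is a bijection of $H$. Its inverse is Lipschitz with constant $K_\alpha=6(1-\alpha)^{-2}(1-\alpha\omega)^{-1}$.*

*(iii) If $\alpha\omega=1$, then $R_\alpha x$ is convex.*

**Proof.** By Lemma 4(i),

$$\|(1-\alpha)x+\alpha Tw-p\|\le(1-\alpha)\|x-p\|+\alpha\|w-p\|.$$

This gives the bound in (i). Brouwer's theorem on the closed ball with center $p$ and radius $\|x-p\|$ gives the rest of (i).

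For $y\in H$, define

$$\Psi y=(I-\alpha A)^{-1}\big((1-\alpha)x+\alpha(y-Ay)\big),\qquad My=\alpha Ay+(1-\alpha)(\Psi y-x).$$

These maps are well defined and Lipschitz because $\alpha A$ is a contraction. We have $w\in R_\alpha x$ if and only if $w=\Psi Yw$. If $w=\Psi y$, then $\alpha(w-Aw-y)=-My$, so $y=Yw$ if and only if $0\in\alpha By+My$. Hence

$$R_\alpha x=\Psi\big((\alpha B+M)^{-1}(0)\big). \tag{14}$$

Apply Lemma 5 with $e=y-y'$, $d=\Psi y-\Psi y'$, $a=A\Psi y-A\Psi y'$ and $g=Ay-Ay'$. Then $r=0$, and

$$\langle My-My',y-y'\rangle\ge\alpha\theta(1-\alpha\omega)\|y-y'\|^2. \tag{15}$$

(ii) By (14), (15) and Lemma 1, $R_\alpha x$ is a singleton for every $x$. Thus $I-\alpha T$ is bijective. Now use the notation (9), and put

$$r=(I-\alpha T)w-(I-\alpha T)w'=\alpha b+\alpha g+(1-\alpha)d.$$

Since $\langle b,e\rangle\ge0$ and $\theta\ge1-\alpha$, inequality (11) gives $\alpha(1-\alpha)(1-\alpha\omega)\|e\|\le3\|r\|$. By (12), $(1-\alpha)\|d\|\le\|r\|+\sqrt2\,\alpha\|e\|$. Hence $\|d\|\le K_\alpha\|r\|$.

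(iii) By (15) and Lemma 1, the zero set of $\alpha B+M$ is convex. For two zeros $y,y'$, monotonicity of $B$ forces the left side of (15) to vanish. By Lemma 5, $\Psi$ multiplies all distances on the zero set by $\alpha\mu/\Lambda$. It therefore maps segments of this set onto segments, and (14) proves the claim. ∎

**Theorem 1.** *Let Assumption 1 hold, let $x^0\in H$, and let $\alpha:[0,\infty)\to[0,\bar\alpha]$ be measurable, with $0<\bar\alpha<1$.*

*(i) If $\bar\alpha\omega<1$, then (5) has a unique global trajectory.*

*(ii) If $\alpha$ is constant, $\alpha\omega=1$ and $\dim H<\infty$, then (5) has a global trajectory.*

*(iii) If $\int_0^\infty\alpha(t)\,dt=\infty$, then every global trajectory converges weakly to a point of $\Omega$.*

**Proof.** Fix $p\in\Omega$.

(i) The maps $R_\alpha$, $0\le\alpha\le\bar\alpha$, are single-valued and $K_{\bar\alpha}$-Lipschitz. If $w=R_\alpha x$ and $w'=R_{\alpha'}x$, then

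$$(I-\alpha T)w-(I-\alpha T)w'=(\alpha'-\alpha)(x-Tw').$$

Hence $\|w-w'\|\le2K_{\bar\alpha}|\alpha-\alpha'|\,\|x-p\|$. Thus $R_{\alpha(t)}x-x$ is measurable and bounded in $t$, and Lemma 2(i) applies to (8).

(ii) The graph of $R_\alpha$ is closed because $T$ is continuous. By Lemma 6(i) and (iii), Lemma 2(ii) applies to (8).

(iii) We adapt the Lyapunov argument of [2]. With $w=x+\dot x$ and $\gamma=\alpha/(1-\alpha)$, system (5) reads $\dot x=-\gamma Fw$. Lemma 4(i) gives $2\langle Fw,w-p\rangle\ge\|Fw\|^2$, so

$$\frac{d}{dt}\|x-p\|^2=-2\gamma\langle Fw,w-p+\gamma Fw\rangle\le-\gamma\|Fw\|^2 .$$

Thus $\|x(t)-p\|$ converges and $\gamma\|Fw\|^2$ is integrable. By Lemma 4(iii),

$$\|Fx\|\le(1+2\gamma)\|Fw\|,\qquad \Big|\frac{d}{dt}\|Fx\|^2\Big|\le4\gamma\|Fx\|\|Fw\|.$$

Since $\gamma$ is bounded, $\|Fx(t)\|$ converges and $\gamma\|Fx\|^2$ is integrable. As $\int_0^\infty\gamma=\infty$, we get $Fx(t)\to0$, and hence $x(t)-Yx(t)\to0$. Because $Fx\in(A+B)Yx$, Lemma 1 places every weak cluster point in $\Omega$. Lemma 3 completes the proof. ∎

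From now on, $\alpha\in(0,1)$ is constant. Our counterexamples live in $H=\mathbb C\times\mathbb R\cong\mathbb R^3$, whose two coordinates we call the *planar part* and the *height*. They have the form

$$A(z,s)=\big(G(z,s),\,\mu s/2\big),\qquad B=B_0\times N_{\{0\}}, \tag{16}$$

where $B_0$ is maximal monotone on $\mathbb C$ and $N$ denotes a normal cone. For such operators,

$$T(w,s)=\big(y-G(y,0)+G(w,s),\,\mu s/2\big),\qquad y=(I+B_0)^{-1}\big(w-G(w,s)\big). \tag{17}$$

Thus the two forward steps evaluate $G$ at different heights.

Put $\nu=\alpha(2-\mu)/(2-\alpha\mu)\in(0,1)$. The height $\sigma$ of a trajectory $x=(z,\sigma)$ satisfies $\dot\sigma=-\nu\sigma$. We always take $x^0=(0,S/(1-\nu))$ with $S>0$. The height of $x+\dot x$ is then

$$s(t)=S\exp(-\nu t)>S/3\qquad(0\le t\le1). \tag{18}$$

To verify Assumption 1, we use the concave function and the open half-disc

$$\delta(m)=\min\{\operatorname{Re}m,\ \mu-|m|\}\le\mu/2,\qquad \mathbb D=\{m\in\mathbb C:\delta(m)>0\}.$$

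Suppose that $A$ is Lipschitz, that $\delta_1\ge0$, and that at almost every point there is $m\in\mathbb C$ with

$$\|DA-\operatorname{diag}(m,\mu/2)\|\le\delta(m)-\delta_1. \tag{19}$$

Then $\|DA\|\le\mu$ and $\langle DA\,v,v\rangle\ge\delta_1\|v\|^2$ almost everywhere. By mollification, $A$ is $\mu$-Lipschitz and monotone, and it is strongly monotone if $\delta_1>0$.

**Lemma 7.** *Let $a_2\in\mathbb D$, $\operatorname{Re}\beta\ge0$ and $\tau=(1-a_2)/(1+\beta)$. Let $\Gamma:[0,\infty)\to\mathbb D$ be Lipschitz and eventually equal to $a_2$. Let $P:\mathbb C\times\mathbb R\to\mathbb C$ be bounded and Lipschitz. For every sufficiently small $\varepsilon>0$, there are $S_0>0$ and operators (16) satisfying Assumption 1, with $A$ strongly monotone, such that for $s\ge S_0$ the planar part of $T(w,s)$ is*

$$\tau w+(1-\tau)\big[\Gamma(\varepsilon\log_+|w|)\,w+\varepsilon P(w,s)\big]. \tag{20}$$

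**Proof.** The function $W(z,s)=(\Gamma(\varepsilon\log_+|z|)-a_2)z+\varepsilon P(z,s)$ is bounded and Lipschitz. Put

$$\chi(s)=\min\{1,s_+/S_0\},\qquad G(z,s)=a_2z+\chi(s)W(z,s),\qquad B_0z=\beta z.$$

Let $\delta_0=\min\delta\circ\Gamma>0$ and $m=(1-\chi(s))a_2+\chi(s)\Gamma(\varepsilon\log_+|z|)$. By concavity, $\delta(m)\ge\delta_0$. The left side of (19) is at most

$$\varepsilon(\operatorname{Lip}\Gamma+\operatorname{Lip}P)+\sup|W|/S_0.$$

This is at most $\delta_0/2$ if we take first $\varepsilon$ small and then $S_0$ large. So $A$ is strongly monotone and $\mu$-Lipschitz, and $\Omega\neq\emptyset$ by Lemma 1. Formula (17) gives (20). ∎

**Theorem 2.** *Let $\alpha,\mu\in(0,1)$ and $H=\mathbb R^3$.*

*(i) If $\alpha\omega\ge1$, there are $A,B$ satisfying Assumption 1, with $B$ the normal cone of a line, and a point $x^0$ from which (5) has two distinct global trajectories.*

*(ii) If $\alpha\omega>1$, there are $A,B$ satisfying Assumption 1, with $A$ strongly monotone, and a point $x^0$ from which (5) has no trajectory on any interval $[0,t_0]$, $t_0>0$.*

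**Proof.** (i) By decreasing $\mu$, we may assume that $\alpha\omega=1$. Then

$$a_1=\frac1{\alpha(1-i\mu)},\qquad a_2=-i\mu$$

have modulus $\mu$ and nonnegative real part. Let $\varrho_1$ be the distance from $(z,s)$ to the half-line $\{0\}\times[3,\infty)$, and let $\varrho_2$ be its distance to the origin. Put

$$m(z,s)=a_j+\varrho_j^{1/3}(\mu/2-a_j)\quad\text{where }\varrho_j\le1,\ j=1,2,$$

and $m=\mu/2$ elsewhere. In (16), take $G(z,s)=m(z,s)z$ and $B_0=N_{\mathbb R}$.

Where $0<\varrho_j<1$, concavity gives $\delta(m)\ge\frac\mu2\varrho_j^{1/3}$. There the left side of (19) is at most

$$\tfrac13\varrho_j^{-2/3}\,|\mu/2-a_j|\,|z|\le\tfrac\mu2\varrho_j^{1/3}.$$

The map $A$ is continuous and is locally Lipschitz with bounded derivative off the axis $z=0$, so it is Lipschitz. By (19), it is monotone and $\mu$-Lipschitz. Also $0\in\Omega$.

Take $S=9$, so that $s(t)>3$ on $[0,1]$. For $s\ge3$, the map $G_1=G(\cdot,s)$ does not depend on $s$. Put $G_2=G(\cdot,0)$. For $z\in\mathbb C$ and $y\in\mathbb R$, define

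$$\psi(z,y)=(I-\alpha G_1)^{-1}\big((1-\alpha)z+\alpha(y-G_2y)\big),$$

$$\Phi(z,y)=\operatorname{Re}\big[\alpha G_2y+(1-\alpha)(\psi(z,y)-z)\big].$$

By (14), the planar part of (5) on $[0,1]$ is $\dot z=\psi(z,y)-z$, where $\Phi(z,y)=0$.

The function $\operatorname{Re}G_2y=\frac\mu2\min\{1,|y|^{1/3}\}y$ is strictly increasing. By (11), so is $\Phi(z,\cdot)$. It has a zero $y(z)$ by Lemma 6(i). This zero is therefore unique and continuous in $z$, with $y(0)=0$. The planar equation is thus

$$\dot z=V(z):=\psi(z,y(z))-z,$$

where $V$ is continuous and $V(0)=0$. One solution is $z\equiv0$. We construct another.

On the open unit disc, $G_jz=a_jz+(\mu/2-a_j)|z|^{1/3}z$ is of class $C^1$. Hence $\psi$ is $C^1$ near $(0,0)$. Since $(1-\alpha a_1)^{-1}=1+i/\mu$, its $z$-derivative at $(0,0)$ is multiplication by $q=(1-\alpha)(1+i/\mu)$. Moreover,

$$\psi(0,y)=i\alpha(\mu+1/\mu)y+O(|y|^{4/3}).$$

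Put $\xi(z)=\operatorname{Re}((1-q)z)$. As $(z,y)\to0$, we obtain

$$\Phi(0,y)=O(|y|^{4/3}),\qquad \Phi(z,y)=\Phi(0,y)-(1-\alpha)\xi(z)+o(|z|). \tag{21}$$

Since $\xi(i)=\operatorname{Im}q>0$, the closed convex cone $Q=\{z:\xi(z)\ge\frac12\xi(i)|z|\}$ contains $i$ in its interior. For small nonzero $z\in Q$, (21) gives $\Phi(0,y(z))\ge c_1|z|$, and then $y(z)\ge c_2|z|^{3/4}$, with $c_1,c_2>0$. Therefore

$$V(z)=y(z)\big(i\alpha(\mu+1/\mu)+o(1)\big)\qquad(z\to0,\ z\in Q).$$

So there are $r_0,c>0$ such that

$$V(z)\in Q,\qquad \xi(V(z))\ge c\,\xi(z)^{3/4}\qquad(z\in Q,\ |z|\le r_0). \tag{22}$$

For large $k$, Peano's theorem gives solutions $z_k$ with $z_k(0)=i/k$ and $|z_k|\le r_0$ on a common interval $[0,t_0]\subset[0,1]$. They remain in the interior of $Q$, because up to a first exit time (22) gives $z_k(t)\in i/k+Q\subset\operatorname{int}Q$. Hence $\xi(z_k(t))\ge(ct/4)^4$. By the Arzelà–Ascoli theorem, a subsequence converges to a nonzero solution with $z(0)=0$. Theorem 1(ii) extends both trajectories to $[0,\infty)$.

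(ii) Choose $\mu'\in(0,\mu)$ with $\alpha\mu\sqrt{1+\mu'^2}>1$, and put

$$a_1=\frac1{\alpha(1-i\mu')}\in\mathbb D,\qquad q=\frac{1-\alpha}{1-\alpha a_1}=(1-\alpha)\Big(1+\frac i{\mu'}\Big).$$

For $a_2=-i\mu$, the number $\beta=-a_2-q(1-a_2)$ has real part $(1-\alpha)(\mu/\mu'-1)>0$. Fix $a_2\in\mathbb D\setminus\{a_1\}$ so close to $-i\mu$ that $\operatorname{Re}\beta$ stays positive. In Lemma 7, we then have $\tau=1/(1-q)\ne1$ and $\alpha(\tau+(1-\tau)a_1)=1$.

Put $\kappa=\alpha(\tau-1)/(1-\alpha)$. By (20), while $s(t)\ge S_0$ the planar part of (5) is

$$z=\kappa\big(\Gamma(\varepsilon\log_+|w|)-a_1\big)w+\varepsilon\kappa P(w,s(t)),\qquad w=z+\dot z. \tag{23}$$

We choose $\Gamma$ so that values $|w|\ge1$ cannot move $z$ away from $0$, and $P$ so that values $|w|<1$ cannot occur on a set of times of positive measure.

Let $\Gamma$ be a polygonal path in $\mathbb D$ from $a_1$ to $a_2$, extended constantly, that never returns to $a_1$ and satisfies $\Gamma(u)=a_1-u/\kappa$ on some interval $[0,u_0]$. There is $\eta\in(0,1)$ with $|\kappa(\Gamma(u)-a_1)|\ge\eta$ for $u\ge u_0$.

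Let $\Delta(s,r)$ be the distance, in the norm $|s|+|r|$, from $(s,r)$ to the countable set

$$Z=\{(j2^{-k},2^{-k}):j\in\mathbb Z,\ k=0,1,2,\dots\}.$$

The function $\Delta$ is Lipschitz, and $\Delta(s,0)=0$. If $0<r\le1$ and $2^{-k}\le r$, then $\Delta(s,r)\le r-2^{-k-1}<r$. Only finitely many points of $Z$ lie within any given distance smaller than $r$, so the distance is attained. Put

$$P(w,s)=\kappa^{-1}\big(r+i\Delta(s,r)\big),\qquad r=(1-|w|)_+.$$

Apply Lemma 7, and choose $S>\max\{3S_0,12/(\varepsilon\nu)\}$.

Suppose that a trajectory exists on $[0,t_0]$. After shortening the interval, we have $t_0\le1$ and $|z|<\eta$. Let $E=\{t:|w(t)|<1\}$. For almost every $t\in E$, (23) reads $z=\varepsilon(r+i\Delta(s,r))$ with $r>0$. Since the distance is attained, one of countably many relations

$$\operatorname{Im}z(t)\pm\operatorname{Re}z(t)\pm\varepsilon s(t)=\text{constant}$$

holds. An absolutely continuous function has derivative zero almost everywhere on each of its level sets. Hence, almost everywhere on $E$,

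$$\varepsilon|\dot s|\le2|\dot z|\le2(|w|+|z|)\le4.$$

But (18) gives $\varepsilon|\dot s|>\varepsilon\nu S/3>4$. So $E$ is a null set.

Consequently, $|w|\ge1$ and $P(w,s)=0$ almost everywhere. Since $|z|<\eta$, (23) forces $u:=\varepsilon\log|w|\in[0,u_0)$ and $z=-uw$. Then

$$\frac{d}{dt}|z|^2=2\langle z,w-z\rangle\le0.$$

Thus $z\equiv0$, and $w=z+\dot z=0$ almost everywhere. This contradicts $|w|\ge1$. ∎

**Remark 1.**

1. System (5) is well posed for all problems and all $\lambda<1/L$ exactly when $\alpha\le1/\sqrt2$. This includes the range $\alpha<1/2$ used in [5].
2. It is well posed for all problems and all $\alpha\in(0,1)$ exactly when $\omega\le1$, that is, $(\lambda L)^2\le(\sqrt5-1)/2$. The same condition characterizes when $(I+\gamma F)^{-1}$ is single-valued for all problems and all $\gamma>0$. Indeed, in Theorem 2(ii) the set $R_\alpha x^0$ contains a circle.
3. Well-posedness for all problems is impossible when $\alpha\ge1$. For $A=0$ and $B=(\alpha-1)I$, the equation in (5) reduces to $(\alpha-1)x(t)=0$.

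The discretization is governed by the Lipschitz constant of $T$, which we now determine.

**Theorem 3.** *Under Assumption 1, $T$ is $\ell$-Lipschitz. For each $\mu\in(0,1)$, no smaller constant is valid for all problems in $\mathbb R^3$.*

**Proof.** By (7), $\ell^2=(1+\mu^2)\ell+\mu^2$, that is,

$$\mu^2=\frac{\ell(\ell-1)}{\ell+1}. \tag{24}$$

Put $k_1=(\ell^2+1)/(2\ell)$, $k_2=(\ell^2-1)/(2\ell)$ and $m=1/k_1$. Then $k_1+k_2=\ell$, and (24) gives

$$m+(1+m)\mu^2=\ell,\qquad (1+k_1)\mu^2=\ell k_2,\qquad \ell^2+k_2^2\mu^2=(1+k_2)\ell k_1.$$

Adding nonnegative terms from (10) and completing squares, we obtain

$$\begin{aligned}
\|e+a-g\|^2&\le\|e+a-g\|^2+(1+m)(\mu^2\|e\|^2-\|g\|^2)+2m\langle g,e\rangle+2\ell\langle b,e\rangle\\
&=(1+k_1)\|a\|^2+2\langle e,\ell d-k_2a\rangle-(1+k_2)\|e\|^2-k_1\|mg+(1-m)e+a\|^2\\
&\le(1+k_1)\|a\|^2+\frac{\|\ell d-k_2a\|^2}{1+k_2}\\
&\le\Big((1+k_1)\mu^2+\frac{\ell^2+k_2^2\mu^2}{1+k_2}\Big)\|d\|^2=\ell^2\|d\|^2.
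\end{aligned}$$

For sharpness, apply Lemma 7 with $P=0$, $\beta=-i\mu/\ell$ and a path from $a_1\in\mathbb D$ to $a_2\in\mathbb D$. On the unit disc at height $S_0$, the planar part of $T$ is multiplication by

$$\Pi(a_1):=\tau+(1-\tau)a_1=a_1+\frac{(1-a_1)(1-a_2)}{1+\beta}. \tag{25}$$

As $a_1\to i\mu$ and $a_2\to-i\mu$, this number tends to $\ell(\ell+i\mu)/(\ell-i\mu)$, which has modulus $\ell$. ∎

With $v_n=(x_n-x_{n-1})/h$, scheme (6) takes the following form.

---

**Algorithm 1** The discretization (6) of [5]

1: Choose $h\in(0,1]$ and an initial velocity $v_0\in H$. Set $x_0=x^0$.

2: For $n=0,1,2,\dots$, compute

$$v_{n+1}=\alpha\big(T(x_n+v_n)-x_n\big),\qquad x_{n+1}=x_n+hv_{n+1}.$$

---

By (24), the condition $\alpha\ell\le1$ below is equivalent to $\alpha(1+\alpha)\mu^2\le1-\alpha$.

**Theorem 4.** *Let $\alpha,\mu\in(0,1)$ with $\alpha\omega<1$, and let $x$ denote the trajectory of (5).*

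*(i) Suppose that $\alpha\ell\le1$. For every problem satisfying Assumption 1 and all fixed $x^0,v_0\in H$ and $t_*>0$, Algorithm 1 satisfies, as $h\to0$,*

$$\max_{nh\le t_*}\|x_n-x(nh)\|=\begin{cases}O(h),&\alpha\ell<1,\\ O(h^{1/4}),&\alpha\ell=1.\end{cases}$$

*(ii) Suppose that $\alpha\ell>1$. There are a problem in $\mathbb R^3$ satisfying Assumption 1, with $A$ strongly monotone, a point $x^0$, and a smooth curve $\tilde x$ with $\tilde x(0)=x^0$ and $\dot{\tilde x}(0)\ne\dot x(0)$, such that*

$$\max_{nh\le1}\|x_n-\tilde x(nh)\|=O\big(h\log(1/h)\big)$$

*both for $v_0=0$ and for $v_0=\dot x(0)$.*

**Proof.** The letters $c,C$ denote positive constants independent of $h$ and $n$. For $p\in\Omega$, Lemma 4(i) gives $\|v_{n+1}\|\le\alpha\|v_n\|+2\|x_n-p\|$. Hence

$$\|v_{n+1}\|\le\|v_0\|+\frac2{1-\alpha}\max_{k\le n}\|x_k-p\|.$$

By the discrete Gronwall inequality, $x_n$ and $v_n$ are bounded on bounded time intervals, uniformly in $h$. This holds in both parts.

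(i) Put $U_xv=\alpha(T(x+v)-x)$. This map is $\alpha\ell$-Lipschitz in $v$ and $2$-Lipschitz in $x$. Its fixed point $V(x)=R_\alpha x-x$ is Lipschitz in $x$, and Lemma 6(ii) gives

$$\|v-V(x)\|\le K_\alpha\|v-U_xv\|. \tag{26}$$

If $\alpha\ell<1$, then $\|v_{n+1}-V(x_n)\|\le\alpha\ell\|v_n-V(x_{n-1})\|+Ch$. Summing gives

$$\Big\|x_n-x^0-h\sum_{k<n}V(x_k)\Big\|\le Ch. \tag{27}$$

If $\alpha\ell=1$, we use the averaging computation from the nonlinear ergodic theory of Baillon [10]. Consider a block of $N=\lceil h^{-1/2}\rceil$ consecutive indices $n=j,\dots,j+N-1$. Let $U=U_{x_j}$, and let $\bar v$ be the mean of $v_{n+1}$ over the block. Since $U$ is nonexpansive and $\|v_{n+1}-Uv_n\|\le CNh$, we have

$$\|v_{n+1}-U\bar v\|^2\le\|v_n-\bar v\|^2+CNh.$$

The left sides sum to $\sum\|v_{n+1}-\bar v\|^2+N\|\bar v-U\bar v\|^2$. After telescoping,

$$\|\bar v-U\bar v\|^2\le C/N+CNh\le Ch^{1/2}.$$

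By (26), $\|\bar v-V(x_n)\|\le Ch^{1/4}$ throughout the block. Summing over blocks gives (27) with right side $Ch^{1/4}$, since a final incomplete block contributes at most $CNh$.

The samples $x(nh)$ also satisfy (27). In both cases, the discrete Gronwall inequality gives the claim.

(ii) By the proof of Theorem 3, we can choose $a_1,a_2\in\mathbb D$ and $\beta$ with $\alpha|\Pi(a_1)|>1$. Multiplication by $\Pi(a_2)$ is Tseng's operator for the linear pair $(a_2,\beta)$ on $\mathbb C$, so $\alpha|\Pi(a_2)|<1$ by Lemma 4(ii). Thus $\tau\ne1$, and the open convex set $\alpha\Pi(\mathbb D)$ meets the unit circle. Choose $a_0\in\mathbb D$ such that $\zeta=\alpha\Pi(a_0)$ satisfies $|\zeta|=1$ and $\zeta\ne1$.

Let $\phi$ be a compactly supported Lipschitz function on $[0,\infty)$ with $\phi=1$ on $[0,1]$ and $\phi(r)=2-r$ on $[1,3]$. Apply Lemma 7 with $\varepsilon\le1/4$, with a path equal to $a_0$ on $[0,1]$, and with

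$$P(w,s)=\frac{\zeta\,\phi(|w|)(w+1/2)}{\alpha(1-\tau)}.$$

For $|w|\le3$ and $s\ge S_0$, the planar part of $\alpha T(w,s)$ is

$$\Theta(w)=\zeta\big[w+\varepsilon\phi(|w|)(w+1/2)\big].$$

On the unit disc, $\Theta$ is affine with multiplier $\zeta_1=(1+\varepsilon)\zeta$. It has the fixed point $w_*=\varepsilon\zeta/(2(1-\zeta_1))$, and $0<|w_*|\le1/2$.

Take $S=3S_0$. The trajectory $x=(z,\sigma)$ is of class $C^1$, with $\dot x(0)=(w_*,-\nu\sigma(0))$. Put $\tilde x(t)=(0,\sigma(t))$. In the rest of the proof, $h$ is small and $nh\le1$.

*The heights.* Let $\sigma_n,u_n$ be the heights of $x_n,v_n$. Then

$$u_{n+1}+\nu\sigma_{n+1}=\frac{\alpha\mu}2(u_n+\nu\sigma_n)+O(h),$$

and $u_0+\nu\sigma_0\ge0$ for both initial velocities. Hence $u_n+\nu\sigma_n\ge-Ch$ and $\sum_n|u_n+\nu\sigma_n|\le C$. It follows that $\sigma_n=\sigma(nh)+O(h)$ and

$$\sigma_n+u_n\ge S\exp(-1)-Ch\ge S_0.$$

From now on, $z_n$ and $v_n$ denote the planar parts of the position and velocity, and $w_n=z_n+v_n$. While $|w_n|\le3$,

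$$v_{n+1}=\Theta(w_n)-\alpha z_n,\qquad w_{n+1}=\Theta(w_n)+\eta_n,\qquad \eta_n:=(1-\alpha)z_n+hv_{n+1}. \tag{28}$$

*Escape from the unit disc.* As long as $|w_0|,\dots,|w_n|\le1$ and $n\ge1$, (28) gives

$$v_{n+1}-v_n=\zeta_1(v_n-v_{n-1})+(\zeta_1-\alpha)hv_n.$$

The characteristic equation is $(r-1)(r-\zeta_1)=(\zeta_1-\alpha)hr$. Its roots satisfy $r_1\to1$, $|r_1-1|\ge ch$ and $|r_2|\ge1+\varepsilon/2$. Moreover,

$$v_{n+1}-r_1v_n=r_2^n(v_1-r_1v_0).$$

The number $v_1-r_1v_0$ equals $\varepsilon\zeta/2$ if $v_0=0$, and $(1-r_1)w_*$ if $v_0=w_*$. In both cases its modulus is at least $ch$. Since $v_n$ is bounded, there is a first index $n_0\le C\log(1/h)$ with $|w_{n_0}|>1$. Then $|z_n|\le Ch\log(1/h)$ for $n\le n_0$, and $|w_{n_0}|\le3$ by (28).

*Averaging near the circle $|w|=2$.* Write $\rho(w)=\big||w|-2\big|$. For $1\le|w|\le3$, there is $\vartheta\in[-1/2,1/2]$ with

$$|\Theta(w)|-2=(|w|-2)\big(1-\varepsilon(|w|+\vartheta)\big).$$

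On this annulus we therefore have

$$\rho(\Theta(w))\le(1-\varepsilon/2)\rho(w),\qquad |\Theta(w)-\zeta w|\le\rho(w). \tag{29}$$

Let $n>n_0$, and suppose that $|z_k|\le\varepsilon/4$ for $k<n$. Then $|\eta_k|\le\varepsilon/2$. By (28), (29) and induction, for $n_0\le k<n$,

$$\rho(w_{k+1})\le(1-\varepsilon/2)\rho(w_k)+|\eta_k|\le1.$$

With all sums taken over $n_0\le k<n$, we obtain

$$\sum|w_{k+1}-\zeta w_k|\le\sum\big(\rho(w_k)+|\eta_k|\big)\le C\Big(1+\sum|z_k|\Big).$$

Now use the identities

$$(1-\zeta)\sum w_{k+1}=\sum(w_{k+1}-\zeta w_k)-\zeta(w_n-w_{n_0}),$$

$$(1+h)(z_n-z_{n_0})=h\sum(w_{k+1}-z_k).$$

Since $\zeta\ne1$, they give $|z_n|\le Ch\log(1/h)+Ch\sum|z_k|$. The discrete Gronwall inequality yields $|z_n|\le Ch\log(1/h)$. For small $h$ this is less than $\varepsilon/4$, so the bound propagates to all $n$ with $nh\le1$. Together with the estimate of the heights, this proves (ii). ∎

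We close with a comparison to earlier work.

**Remark 2.**

(a) The Lipschitz bounds for $F$ stated in [2] and [4] are $\sqrt6$ and $(1+\mu)(2+\mu)$. Lemma 4 lowers them to $1+\mu^2$, and Theorem 3 gives the optimal constant for $T$. For $B=0$ and cocoercive $A$, the expansion factor of $T$ was estimated numerically in [7].

(b) Theorem 1 goes beyond what contraction or monotonicity arguments in the variable $w$ can give. Even with the optimal constant, $\alpha T$ is a contraction for all problems only when $\alpha\ell<1$. With $\beta=0$, the limit in (25) is $1+\mu^2+i\mu$, so $I-\alpha T$ can be nonmonotone once $\alpha(1+\mu^2)>1$. Both thresholds come before $\alpha\omega=1$.

(c) Scheme (6) follows (5) for all problems and all $\lambda<1/L$ exactly when $\alpha\le\sqrt2-1$. It can therefore fail to do so within the parameter range of [5], for instance at $\alpha=0.45$ and $\mu=0.95$. This concerns the limit $h\to0$ and does not affect the convergence theorem of [5] for $h=1$.

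(d) Linear rotations give the sharp step-size bound for forward–reflected–backward splitting [11]. Fast instabilities caused by backward differences are also known in linear sampled-data control [12]. Our counterexamples, in contrast, require a nonlinear $A$. For affine $A$, Lemma 4(ii) makes $\alpha T$ a contraction for every $\alpha<1$.

(e) Combining the inequalities (10) with multipliers, as in Theorem 3, is the method of operator splitting performance estimation [13]. That paper also shows that finite data satisfying the monotonicity and Lipschitz inequalities need not extend to an operator with both properties. This is why our lower bounds need global constructions. The logarithmically varying multiplier in Lemma 7 is modeled on the spiral maps used for near-isometries [14].

## 4. Conclusions

For constant $\alpha\in(0,1)$ and $\lambda L\in(0,1)$, the implicit system behind the reflected FBF method has two different sharp thresholds. It is well posed for all problems satisfying Assumption 1 exactly when $\alpha\omega<1$. Within this range, its discretization approximates it for all such problems exactly when $\alpha\ell\le1$. The failures beyond these thresholds occur already in $\mathbb R^3$ and cannot be detected with affine forward operators. We have not determined whether trajectories always exist at $\alpha\omega=1$ in infinite dimensions, whether the thresholds are the same in $\mathbb R^2$, or whether the exponent $1/4$ in Theorem 4 is optimal.

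## References

1. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
2. Banert, S.; Boţ, R.I. A forward-backward-forward differential equation and its asymptotic properties. *J. Convex Anal.* **2018**, *25*, 371–388.
3. Boţ, R.I.; Csetnek, E.R.; Vuong, P.T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *arXiv* **2018**, arXiv:1808.08084.
4. Boţ, R.I.; Sedlmayer, M.; Vuong, P.T. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. *arXiv* **2020**, arXiv:2003.07886.
5. Gibali, A.; Shehu, Y. A symmetric FBF method for solving monotone inclusions. *Symmetry* **2020**, *12*, 1456.
6. Iyiola, O.S.; Enyi, C.D.; Shehu, Y. Reflected three-operator splitting method for monotone inclusion problem. *Optim. Methods Softw.* **2022**, *37*, 1527–1565.
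7. Gorbunov, E.; Loizou, N.; Gidel, G. Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In *Proceedings of AISTATS 2022*; PMLR Volume 151; arXiv:2110.04261.
8. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
9. Deimling, K. *Multivalued Differential Equations*; De Gruyter: Berlin, Germany, 1992.
10. Baillon, J.-B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A* **1975**, *280*, 1511–1514.
11. Shehu, Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. *arXiv* **2026**, arXiv:2609.18373.
12. Liu, Z.; Wu, Y.; Zhang, P. Stability of MIMO PID with backward differences under fast sampling: An exact spectral criterion. *arXiv* **2026**, arXiv:2608.08318.
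13. Ryu, E.K.; Taylor, A.B.; Bergeling, C.; Giselsson, P. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **2020**, *30*, 2251–2271.
14. John, F. Rotation and strain. *Comm. Pure Appl. Math.* **1961**, *14*, 391–413.
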